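# A Cube-Root Law for Reward-Guided Diffusion Search under Gaussian-Type Reward Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-guided sequence design seeks samples from a generative prior tilted by an oracle that scores only complete sequences. If the tilt raises no probability by more than a factor $e^K$, best-of-$N$ resampling succeeds with order $e^K$ oracle calls. Beam search tries to do better by scoring partial sequences, but cheap lookahead scores are unreliable early in denoising. We determine how much any search can save under two conditions, each with polynomial slack. From every partial sequence, a smoothed tail of the terminal reward decays at least at the hazard rate of a Gaussian of variance $2\Gamma$, capped at one. One generation step increases this tail by a bounded factor. The prior is otherwise arbitrary, and no value function is supplied. For $K\le\Gamma$ and polynomially bounded horizon and reward range, the minimax cost is

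$$\exp\Big(K-\tfrac23K^{3/2}\Gamma^{-1/2}+o(\Gamma)\Big).$$

At $K=\Gamma$ this is the cube root of the best-of-$N$ cost. The upper bound is attained by Nested Annealed Lookahead, which only samples forward from the frozen model. The lower bound holds for all adaptive algorithms, on a uniform DNA prior revealed from left to right. For that prior and small bounded single-nucleotide effects, we also find the worst-case cost exponents of score-based beam search. As the effects shrink, the best selection schedule has exponent $\Gamma$ with MAP lookahead and $\Gamma/2$ with rounded continuation values. Nested lookahead has exponent at most $\Gamma/3$.

## 1 Introduction

Computational design of regulatory DNA combines a generative prior with an activity oracle. The prior keeps designs close to natural sequences, and the oracle rewards activity in the chosen cell type. The distribution that best balances reward against KL divergence from the prior is the prior tilted by the exponentiated reward. Because the oracle accepts only complete sequences, a search over partially masked states must estimate its own intermediate scores.

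Anonymous (2027) study this difficulty for diffusion beam search. They score a partial sequence by its positionwise maximum a posteriori (MAP) completion. Early in denoising, these scores are almost uncorrelated with the mean reward of ancestral rollouts. Their method, Progress-Annealed Candidate Selection (PACS), therefore strengthens selection as nucleotides are revealed. Their guarantees concern a single selection step, and they identify the globally tilted process as an ideal that these guarantees do not reach.

Global guarantees for guided search usually assume an accurate value function. That assumption removes the difficulty that PACS addresses. This leads to our question: *When every lookahead score must be paid for with terminal oracle calls, how much can search save over best-of-$N$, and does scheduling the selection strength achieve that saving?*

Here we introduce **Nested Annealed Lookahead (NAL)**. NAL scores a partial sequence by an upper confidence bound on a high quantile of its terminal reward. It computes this score by a search guided by a less extreme quantile, and it recurses down to plain rollouts. Selection strength increases with the rarity of the quantile.

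Our contributions are threefold:

- Under the tail and one-step conditions of Definition 1, NAL samples the global tilt of any prior at cost $\exp(T(K)+o(\Gamma))$, where $T(K)=K-\frac23K^{3/2}\Gamma^{-1/2}$ and $K\le\Gamma$ (Theorem 1).
- Under the same conditions, every algorithm needs $\Omega(e^{T(K)})$ oracle calls on some problem with left-to-right generation, even if it may query arbitrary sequences (Theorem 2).
- For the uniform DNA prior and small bounded nucleotide effects, no selection schedule on MAP scores or rounded continuation values matches NAL in the worst case, when the goal is to reproduce the tilted denoising process (Theorem 3).

## 2 Related work

**Guided search with approximate values.** Value-based decoding (Li et al., 2024) and PACS select among sampled continuations using surrogate scores. Polynomial-cost guarantees are known for backtracking (Rohatgi et al., 2025), remasking (Jeon et al., 2026), and sequential Monte Carlo (Zhu & Lu, 2026; Golowich et al., 2026). Each assumes a value function of controlled error. We construct the value function from terminal rewards and count the cost of doing so.

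**Sampling with terminal rewards only.** The cost of importance sampling is essentially the exponential of the KL divergence (Chatterjee & Diaconis, 2018), and coverage plays a similar role for best-of-$N$ (Huang et al., 2025). The closest result determines the optimal query cost of tilting a Gaussian measure by a Lipschitz function (*The Dimension-Free Query Complexity of Exact Gaussian Tilting*, 2026). That setting assumes regularity in a Gaussian noise space and permits queries at arbitrary noise vectors. We assume regularity only of one-dimensional reward laws, and NAL never edits a generated sequence. The lower bound in Theorem 3(c) is a discrete counterpart of the hidden-region obstruction in that work. To our knowledge, the exponent $T(K)$ is new.

**Splitting and nested search.** Our inner search is a splitting method, in the tradition of Kahn & Harris (1951), Aldous & Vazirani (1994), and Grassberger (1997). Using one search as the lookahead of another appears in Cazenave (2009), and optimistic scores are standard in tree optimization (Munos, 2011). Proposition 1 adapts the Herbst argument (Ledoux, 2001). Our hard reward is a reordered LeadingOnes function (Droste et al., 2002), with a separate hidden target for each prefix. The new ingredient is a ladder of quantile certificates in which tail decay pays for part of every rung.

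## 3 Background and problem formulation

### 3.1 Problem Formulation: Sampling the Reward Tilt

The unguided sampler is a Markov chain $Z_0=z_0,\dots,Z_S=X$ with transition kernel $Q$. The complete sequence $X$ has law $P$. A masked diffusion sampler has this form, with each position's update treated as one step. For a reward $r$, define

$$H(z)=\mathbb E[e^{r(X)}\mid z],\qquad \pi(x)=P(x)e^{r(x)}/H(z_0).$$

Conditioning on $z$ always means ancestral continuation from $z$. The law $\pi$ maximizes $\mathbb E_\rho r-\mathrm{KL}(\rho\|P)$, with the regularization strength absorbed into $r$. States may record their histories, in which case $\pi$ is a law on whole lineages.

An algorithm may draw a child of any stored state and evaluate $r$ on complete sequences. Its *cost* is the number of draws and evaluations. A problem has *coverage* $e^K$ if $\pi\le e^KP$.

### 3.2 Gaussian-Type Reward Tails

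For a level $v\in\mathbb R$, define the smoothed tail

$$m_v(z)=\mathbb E\big[e^{\min(r(X)-v,\,0)}\mid z\big].$$

This is the probability that the reward plus an independent unit exponential exceeds $v$. It is a martingale along the chain, and $m_v(z)\le e^{-v}H(z)$.

A Gaussian of variance $2\Gamma$ has hazard rate approximately $\sqrt{y/\Gamma}$ at the level whose tail probability is $e^{-y}$. We require at least this rate, capped at one, with a slack factor $\Lambda$.

**Definition 1.** Let $1\le\Gamma\le\Lambda$ and $\Lambda\ge2$. A problem is *$(\Gamma,\Lambda)$-regular* if $S\le\Lambda$, $0\le r\le\Lambda$, and the following hold for all states $z$ and levels $v$.

- **(A1)** Every child $z'$ of $z$ has $m_v(z')\le\Lambda m_v(z)$.
- **(A2)** For $s\in[0,1]$ and $u\ge0$, if $m_v(z)\le e^{-\Gamma s^2}/\Lambda$, then $m_{v+u}(z)\le e^{-\Gamma s^2-su}$.

Regularity is preserved when $\Lambda$ increases. We think of $\Lambda$ as polynomial in $\Gamma$. Condition (A1) is automatic if every possible transition has probability at least $1/\Lambda$. Condition (A2) follows from either of two familiar assumptions.

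**Proposition 1** (Sufficient conditions). *Suppose $0\le r\le D$.*

*(i) Suppose the reward law from every state satisfies $\mathrm{Ent}\,f(r)^2\le4\Gamma\,\mathbb Ef'(r)^2$ for all Lipschitz $f$. Then (A2) holds for $\Lambda\ge3+(\Gamma+D)\log(1+D)$.*

*(ii) Suppose that at step $k$, the reward laws from any two siblings can be coupled to differ by at most $\beta_k\le\beta$. Then (A1) and (A2) hold for $\Gamma\ge\frac18\sum_k\beta_k^2$ and $\Lambda\ge e^\beta+3+(S\beta e^{3\beta}+D)\log(1+D)$.*

Here $\mathrm{Ent}\,F=\mathbb EF\log F-\mathbb EF\log\mathbb EF$. Part (i) covers rewards that are $\sqrt{2\Gamma}$-Lipschitz functions of the remaining Gaussian sampling noise.

Part (ii) covers any product prior on length-$L$ sequences when one substitution changes $r$ by at most $\beta$. In that case $\Gamma=\beta^2L/8$, since choosing which position to reveal is a separate step with $\beta_k=0$. The proof is in Appendix A.

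## 4 Methods

### 4.1 Splitting Search with Optimistic Scores

Let $h$ be either $m_v$ or $H$. In both cases, one oracle call evaluates $h$ at a complete sequence. Suppose that at each nonterminal state $z$ we can obtain a possibly random score $g\ge h(z)$.

A *splitting search* at resolution $\varepsilon$ starts with one particle of weight $1$. A particle at $z$ with weight $w$ obtains a score $g$ and draws a $\mathrm{Poisson}(wg/\varepsilon)$ number of independent children. Each child has weight $\varepsilon/g$. The search returns $\widehat h=\sum wh(x)$, summed over terminal particles.

**Lemma 1.** *Start from $z$. Suppose (A1) holds, $S\le\Lambda$, and every score at a state $z'$ lies in $[h(z'),\bar g(z')]$, for a fixed function $\bar g$. Then the weighted particles are unbiased for the unguided chain, and*

$$\operatorname{Var}\widehat h\le\Lambda^2\varepsilon h(z),\qquad \mathbb E[\text{particles created}]\le\frac{\Lambda}{\varepsilon}\max_k\mathbb E[\bar g(Z_k)\mid z].$$

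An overoptimistic score therefore increases the work but does not weaken the accuracy bound. This lets a finished search certify that a tail is small.

### 4.2 NAL: Lookahead by Upper Quantiles

Fix $1\le K\le\Gamma$ and an integer $J\ge1$. For $j=0,\dots,J$, set

$$s_j=\frac jJ\sqrt{K/\Gamma},\qquad y_j=\Gamma s_j^2,\qquad \tau_j=e^{-y_j}/\Lambda,$$

and write $\Delta_j=y_{j+1}-y_j$. A number $\theta$ is a *valid level-$j$ lookahead* at $z$ if

$$m_\theta(z)\le\tau_j\qquad\text{and}\qquad e^\theta\le90\Lambda e^{y_j}H(z). \tag{1}$$

The first inequality says that $\theta$ exceeds a high reward quantile. The second limits how conservative $\theta$ can be. Given such a $\theta$, define

$$g_j(z,v)=e^{-y_j}\max\{e^{\theta-v},\,e^{s_j(\theta-v)}\}\quad(j\ge1),\qquad g_0\equiv1. \tag{2}$$

Then $g_j(z,v)\ge m_v(z)$. For $v\ge\theta$ this is (A2). For $v<\theta$ it follows from $m_v\le e^{\theta-v}m_\theta$.

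### 4.3 NAL: Annealing Selection Strength across Levels

Below the level $v$, the score (2) is a Boltzmann weight on $\theta$ with inverse temperature $s_j$. The innermost search has $s_0=0$ and consists of plain rollouts. Each enclosing search selects more strongly.

> **Algorithm 1: Nested Annealed Lookahead**
>
> $\mathrm{Look}(j+1,z)$, for $0\le j<J$:
> 1. For each integer $1\le v\le V:=\lceil2\Lambda+\log(32\Lambda)\rceil$, run $\lceil C\Lambda\rceil$ independent splitting searches from $z$, where $C$ is a large absolute constant. Use $h=m_v$, scores $g_j(\cdot,v)$, and $\varepsilon=\tau_{j+1}/(64\Lambda^2)$. If $j\ge1$, obtain each $\theta$ from a fresh call to $\mathrm{Look}(j,\cdot)$.
> 2. Abort a search if it would create more than $N_j=\lceil6144\Lambda^4e^{(1-s_j)\Delta_j}\rceil$ particles. A search *passes* if it finishes with $\widehat h\le\tau_{j+1}/2$.
> 3. Return the least $v$ at which a majority pass, or $V$ if there is none.
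>
> $\mathrm{Sample}$:
> 1. Set $v=\mathrm{Look}(J,z_0)$ and $H_0=e^{v-K}$.
> 2. Run one splitting search from $z_0$ with $h=H$, scores $e^vg_J(\cdot,v)$, and $\varepsilon=H_0/(1440\Lambda^5)$. Abort it beyond $2\cdot10^6\Lambda^8$ particles.
> 3. Return a terminal particle with probability proportional to $we^{r(x)}$. After an abort or extinction, return a prior sample.

Moving up one level requires certifying a tail smaller by a factor $e^{-\Delta_j}$. Condition (A2) supplies $e^{-s_j\Delta_j}$ of this factor, and particles pay for the rest. Costs multiply across levels, which gives the exponent

$$T(K)=\int_0^K\big(1-\sqrt{y/\Gamma}\big)\,dy=K-\frac23\,\frac{K^{3/2}}{\sqrt\Gamma}. \tag{3}$$

## 5 Oracle cost

### 5.1 NAL samples the global tilt below the cost of best-of-$N$

**Theorem 1.** *Let $1\le K\le\Gamma$ and $J=\lceil\sqrt{K/\log\Lambda}\rceil$. On every $(\Gamma,\Lambda)$-regular problem with coverage $e^K$, the output of NAL is within total variation $1/\Lambda$ of $\pi$. Its cost is at most*

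$$\exp\Big(T(K)+O\big(\sqrt{K\log\Lambda}+\log\Lambda\big)\Big),$$

*with an absolute implied constant. If $K=\Gamma$, the coverage assumption is unnecessary and $T(K)=\Gamma/3$.*

The algorithm needs only the bounds $K,\Gamma,\Lambda$. Accuracy $\delta$ is obtained by increasing $\Lambda$ to at least $1/\delta$. The proof is in Appendix B.

### 5.2 No algorithm improves the exponent

**Theorem 2.** *There is an absolute constant $K_0$ such that the following holds for $K_0\le K\le\Gamma$. For the uniform prior on $\{A,C,G,T\}^L$, revealed from left to right, with a suitable $L$, there is a family of $(\Gamma,\Gamma^8)$-regular rewards with coverage $e^K$ such that:*

*(a) Any algorithm within total variation $1/4$ of $\pi$ on the whole family needs at least $e^{T(K)}/110-1$ oracle calls in the worst case. This holds even if it adaptively queries arbitrary sequences.*

*(b) Any rule that reaches this accuracy by returning one of $N$ independent prior samples needs $N\ge e^{K-6}/2$.*

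With $\Lambda=\Gamma^8$, Theorems 1 and 2 determine the minimax cost up to a factor $e^{o(\Gamma)}$. It is the best-of-$N$ cost raised to the power $1-\frac23\sqrt{K/\Gamma}$, which equals $1/3$ at $K=\Gamma$.

The hard rewards make early unreliability unavoidable. An early choice affects the reward only when all later choices have also succeeded, so testing it requires solving the entire remaining problem. Appendix C shows that (A2) permits exactly $T(K)$ nats of such choices, up to a constant.

### 5.3 Selection schedules alone do not match nested lookahead

Consider the uniform DNA prior with one position revealed per round. The order is either fixed or uniformly random along each lineage. Let one substitution change $r$ by at most $\beta\in(0,1)$, and put $\Gamma=\beta^2L/8$.

A *score-based beam search* draws children of the previous round's candidates from the unguided kernel. It decides which candidates to expand, and how often, using only the scores and genealogy seen so far. In the last round it sees rewards and returns one lineage. This class includes best-of-$N$, greedy selection, the PACS selector, and sequential Monte Carlo with any temperature schedule.

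Its cost is the number of candidates. Its goal is total variation at most $1/4$ from the tilted lineage law. For a fixed order, this is the same as sampling the final sequence from $\pi$.

**Theorem 3.** *In this setting, as $L\to\infty$, the optimal worst-case cost is $\exp\big((c+O(\beta))\Gamma+o(L)\big)$, where:*

*(a) $c=1$ for score-based beam search with MAP lookahead, with ties in the completion resolved to $A$.*

*(b) $c=1/2$ for score-based beam search with scores $\lfloor\mathbb E[r\mid z]\rfloor$. Sequential Monte Carlo with inverse temperature equal to the clean fraction attains this value.*

*For unrestricted algorithms:*

*(c) The optimal worst-case cost lies between $\exp\big((\frac14-O(\beta^2))\Gamma-o(L)\big)$ and $\exp(\Gamma/3+o(L))$.*

Rounding in (b) models a continuation value known to constant accuracy, which polynomially many rollouts can supply. Progress annealing thus gives a square-root saving when applied to continuation values. In the worst case, almost none of that saving survives MAP completion. The proof is in Appendix D.

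## 6 Conclusion and Limitations

Under Gaussian-type tails and bounded one-step changes, the oracle cost of reward tilting has the exact exponent $T(K)$. Forward sampling attains it without a supplied value function or independence in the prior.

The cost remains exponential, and the overhead in Theorem 1 is large at the lengths used in current DNA benchmarks. We report no experiments and have not tested (A2) on trained oracles. Theorem 2 uses a fixed reveal order and rewards with large single-nucleotide effects. For the narrower class in Theorem 3(c), the optimal constant remains open between $1/4$ and $1/3$. Theorem 3(a,b) does not cover archived completions. With random reveal orders, it concerns the whole lineage rather than the final sequence alone.

## A Sufficient Conditions for Regularity

We use one standard fact. If $W$ has range at most $\omega$, then tilting its law by $e^W$ produces KL divergence $\int_0^1t\operatorname{Var}_t(W)\,dt\le\omega^2/8$, where $\operatorname{Var}_t$ is the variance under the tilt $e^{tW}$. Equivalently,

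$$\mathrm{Ent}\,e^W\le\tfrac{\omega^2}8\,\mathbb Ee^W. \tag{4}$$

*Proof of Proposition 1.* Fix $z$ and $v$. For $\lambda\in[0,1]$, put

$$F_\lambda(t)=e^{\lambda(t-v)_+-(v-t)_+},\qquad \psi(\lambda)=\mathbb E[F_\lambda(r)\mid z],\qquad m=\psi(0)=m_v(z).$$

We first show that both assumptions give

$$\mathrm{Ent}\,F_\lambda(r)\le\Gamma\lambda^2\psi(\lambda)+A\,m, \tag{5}$$

with $A=\Gamma$ in case (i) and $A=S\beta e^{3\beta}$ in case (ii).

**Log-Sobolev laws.** Apply the hypothesis to $f=\sqrt{F_\lambda}$ on $[0,D]$. The logarithmic derivative of $F_\lambda$ is $\lambda$ above $v$ and $1$ below $v$. This gives (5).

**Bounded effects.** Write $\phi(z')=\mathbb E[F_\lambda(r)\mid z']$. Both $\log F_\lambda$ and $\log F_0$ are increasing and $1$-Lipschitz. Hence $\phi$ and $m_v$ each vary by a factor at most $e^{\beta_k}$ among siblings, and also between parent and child. This proves (A1).

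We also have $F_\lambda(t+\beta_k)\le e^{\lambda\beta_k}F_\lambda(t)+e^{\beta_k}F_0(t)$. For children $z',z''$ of a parent $z^\circ$, the coupling gives

$$\log\frac{\phi(z'')}{\phi(z')}\le\lambda\beta_k+e^{\beta}\frac{m_v(z')}{\phi(z')}\le\lambda\beta_k+e^{3\beta}\frac{m_v(z^\circ)}{\phi(z^\circ)}.$$

The range $\omega$ of $\log\phi$ over these children is also at most $\beta_k$. Therefore

$$\omega^2\le\lambda^2\beta_k^2+2\beta e^{3\beta}\,m_v(z^\circ)/\phi(z^\circ).$$

The chain rule writes $\mathrm{Ent}\,F_\lambda(r)$ as the sum of the expected one-step entropies of $\phi$. Applying (4) at each step, and using that $\phi$ and $m_v$ are martingales, gives (5).

**From entropy to tail decay.** Suppose $m\le e^{-\Gamma s^2}/\Lambda$. Then $v>0$. If $v\ge D$, we have $m_{v+u}=e^{-u}m$ and are done. Otherwise $\mathbb EF_\lambda\log F_\lambda\ge\lambda\psi'-Dm$, so (5) gives

$$\lambda\psi'\le\psi\,(\log\psi+\Gamma\lambda^2)+(A+D)m.$$

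For $\lambda\le1/(1+D)$ we have $\psi(\lambda)\le em$. For larger $\lambda\le s$, the first term on the right is nonpositive as long as $\psi\le e^{-\Gamma s^2}$. Throughout that interval, integration yields

$$\psi(\lambda)\le m\big(e+(A+D)\log(1+D)\big)<e^{-\Gamma s^2}.$$

By continuity, the interval extends to $\lambda=s$. Finally, $e^{\min(t-v-u,0)}\le e^{-su}F_s(t)$ for every $t$. Thus $m_{v+u}(z)\le e^{-su}\psi(s)\le e^{-\Gamma s^2-su}$. □

## B Analysis of NAL

### B.1 Splitting Search

*Proof of Lemma 1.* Condition on the past and on the score $g$ of a particle $(z',w)$. Its children form a Poisson process of intensity $(wg/\varepsilon)Q(\cdot\mid z')$, each with weight $\varepsilon/g$. Their expected weighted measure is $wQ(\cdot\mid z')$, which proves unbiasedness by induction.

In particular, the sum of $wh$ over a generation is a martingale. Condition (A1) applies to $h$, since $H=e^\Lambda m_\Lambda$. The particle contributes conditional variance

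$$\frac{wg}{\varepsilon}\cdot\frac{\varepsilon^2}{g^2}\,\mathbb E[h(\text{child})^2\mid z']\le\frac{w\varepsilon\Lambda h(z')^2}{g}\le\varepsilon\Lambda\,wh(z').$$

Summing over particles and at most $\Lambda$ generations gives the variance bound. The expected number of children is at most $w\bar g(z')/\varepsilon$. Unbiasedness then gives the particle bound. □

### B.2 Validity of the Lookahead

Put $\eta=10^{-7}\Lambda^{-9}e^{-\Lambda}$.

**Lemma 2.** *For every $1\le j\le J$ and nonterminal $z$, $\mathrm{Look}(j,z)$ satisfies (1) with probability at least $1-\eta$.*

*Proof.* We induct on the level, and consider $\mathrm{Look}(j+1,z)$. Write $\tau=\tau_{j+1}$ and

$$v^*=\lceil\log(32\Lambda e^{y_{j+1}}H(z))\rceil\in\{1,\dots,V\}.$$

Then $m_{v^*}(z)\le\tau/32$ and $v^*$ satisfies (1). In particular, valid answers exist at every state and level.

For the analysis, replace each invalid answer of an inner call by a valid one. A search makes at most $N_j+1$ inner calls, so this changes it with probability at most $(N_j+1)\eta\le1/16$. There are no inner calls when $j=0$. Lemma 1 applies to the corrected search, run without aborting.

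**Levels that are too low fail.** Suppose $m_v(z)>\tau$. The variance of $\widehat h$ is at most $\tau m_v(z)/64$. Chebyshev's inequality gives $\Pr(\widehat h\le\tau/2)\le1/16$. The actual search therefore passes with probability at most $1/8$.

**The level $v^*$ passes.** Markov's inequality gives $\Pr(\widehat h>\tau/2)\le1/16$. By (1) and (2), the scores are bounded by

$$\bar g(z')=e^{-y_j}\big(\xi(z')+\xi(z')^{s_j}\big),\qquad \xi(z')=90\Lambda e^{y_j-v^*}H(z').$$

This also holds for $j=0$. The process $\xi$ is a martingale with $\xi(z)\le3e^{-\Delta_j}$. Jensen's inequality gives

$$\mathbb E[\bar g(Z_k)\mid z]\le6e^{-y_j-s_j\Delta_j}.$$

By Lemma 1, the expected number of particles is at most $384\Lambda^4e^{(1-s_j)\Delta_j}\le N_j/16$. The search aborts with probability at most $1/16$. The actual search therefore passes with probability at least $13/16$.

Since $\log(V/\eta)=O(\Lambda)$, Hoeffding's inequality and a union bound make all these majority votes correct with probability at least $1-\eta$. On that event the returned $\theta$ has $m_\theta(z)\le\tau$ and $\theta\le v^*$, so it satisfies (1). □

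### B.3 Sampling and Total Cost

*Proof of Theorem 1.* Again replace invalid answers by valid ones. This changes the execution of $\mathrm{Sample}$ with probability at most $(2\cdot10^6\Lambda^8+2)\eta\le1/(4\Lambda)$. Condition on the root answer $v$.

**The scores dominate $H$.** Suppose first that coverage $e^K$ holds, and let $r_{\max}$ be the supremum of $r$ over reachable sequences. If $v<r_{\max}$, then

$$m_v(z_0)\ge e^{-r_{\max}}H(z_0)\ge e^{-K}>\tau_J,$$

contradicting (1). Thus $v\ge r_{\max}$, and $H(z)=e^vm_v(z)\le e^vg_J(z,v)$ for all reachable $z$.

If instead $K=\Gamma$, then $s_J=1$ and $e^vg_J(z,v)=e^{\theta-K}$ does not depend on $v$. Evaluating it at level $\Lambda$ shows that it is at least $e^\Lambda m_\Lambda(z)=H(z)$, without any coverage assumption.

Applying this at the root with $\theta=v$, and using (1), gives in both cases

$$H(z_0)\le H_0\le90\Lambda H(z_0).$$

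**Work and accuracy.** The scores are at most $H_0(\xi+\xi^{s_J})$, where $\xi(z)=90\Lambda H(z)/H_0$. The expectation of this bound at any step is at most $180\Lambda H_0$. Lemma 1 bounds the expected particle count by $259200\Lambda^7$. Hence an abort has probability at most $1/(4\Lambda)$.

Consider the search without aborting. Lemma 1 gives

$$\mathbb E\big|\widehat h/H(z_0)-1\big|\le\sqrt{\Lambda^2\varepsilon/H(z_0)}\le1/(4\Lambda).$$

For an event $G$, let $\widehat h_G$ be the part of $\widehat h$ from terminal particles in $G$. Unbiasedness gives $\mathbb E\widehat h_G=\pi(G)H(z_0)$. Given the particles, the output lies in $G$ with probability $\widehat h_G/\widehat h$. This differs from $\widehat h_G/H(z_0)$ by at most $|\widehat h/H(z_0)-1|$. The same bound holds on extinction, when its right side equals one. Adding the three errors gives total variation at most $1/\Lambda$.

**Cost.** Let $c_j$ bound the cost of $\mathrm{Look}(j,\cdot)$, with $c_0=1$. A call at level $j+1$ runs $O(\Lambda^2)$ searches, each capped at $N_j$ particles. Thus

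$$c_{j+1}\le\Lambda^{O(1)}e^{(1-s_j)\Delta_j}c_j.$$

On $[y_j,y_{j+1}]$ we have $\sqrt{y/\Gamma}\le s_j+1/J$. Comparison with (3) gives $\sum_j(1-s_j)\Delta_j\le T(K)+K/J$. The final search adds a factor $\Lambda^{O(1)}$. The total is at most $\exp(T(K)+K/J+O(J\log\Lambda))$, and the stated choice of $J$ completes the proof. □

## C The Matching Lower Bound

This appendix proves Theorem 2. Throughout, $K$ is sufficiently large.

### C.1 Construction

Put $d=\log2$, $n=\lfloor(K-3)/d\rfloor$, and $b=\lceil2\log_2n\rceil$. A sequence consists of $n$ blocks of $b$ nucleotides, so $L=nb$. Each block has $B=4^b\in[n^4,4n^4)$ possible values.

The blocks represent *gates* numbered $1,\dots,n$. Define $f(i)=\frac23i^{3/2}\sqrt{d/\Gamma}$. Since $nd\le\Gamma$, its increments are at most one. Call gate $i$ *late* if $\lfloor f(i)\rfloor>\lfloor f(i-1)\rfloor$, and *early* otherwise. By convexity,

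$$\#\{\text{late gates in }(i,i']\}\ge(i'-i)\sqrt{id/\Gamma}-1. \tag{6}$$

The number of early gates is $E=n-\lfloor f(n)\rfloor$. Since $0\le T'\le1$,

$$dE\ge T(nd)\ge T(K)-4. \tag{7}$$

Place the early gates first, in **decreasing** order. Follow them by the late gates, in **increasing** order.

Give every nonempty prefix of whole blocks an independent fair mark, *pass* or *fail*. A sequence passes a gate if its prefix ending at that gate's block is marked pass. Let $U(x)$ be the largest $i\ge0$ such that $x$ passes gates $1,\dots,i$. Set

$$r(x)=d\,U(x)+2\log n\cdot\mathbf 1\{U(x)=n\}.$$

Call the marks *balanced* if, below every prefix of fewer than $n$ whole blocks, the fraction of one-block extensions marked pass is within $1/n$ of $1/2$. By Hoeffding's inequality, balance fails with probability at most $2B^ne^{-2n^2}=o(1)$. The family in Theorem 2 consists of the rewards with balanced marks.

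### C.2 Coverage and Regularity

Fix balanced marks and a prefix $z$, which may end inside a block. Let $p_i=\Pr(U\ge i\mid z)$. Let $a_i$ count the gates among $1,\dots,i$ whose blocks are still entirely masked. Successive conditioning, with $(1-2/n)^n\ge e^{-3}$ and $(1+2/n)^n\le e^2$, gives

$$p_i\le e^22^{-a_i},\qquad\text{and}\qquad p_i\ge e^{-3}B^{-1}2^{-a_i}\ \text{ whenever }p_i>0. \tag{8}$$

The factor $B^{-1}$ accounts for completing a partially revealed block, and it is absent at the root.

**Coverage.** At the root, the event $U=n$ contributes at least $e^{-3}n^2$ to $H$. All other outcomes contribute at most $e^2n$. Hence

$$\pi/P\le e^32^n\le e^K,\qquad \pi(U=n)\ge1-e^5/n. \tag{9}$$

**Regularity.** Take $\Lambda=\Gamma^8$. The bounds on the horizon and reward range are immediate. Condition (A1) holds because each transition has probability $1/4$.

For (A2), suppose $m_v(z)\le e^{-\Gamma s^2}/\Lambda$. Then $v>0$. Put $i=\lceil v/d\rceil$, so that $p_i\le m_v(z)$, with $p_i=0$ if $i>n$. We claim that

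$$p_{i'}\le2e^5B\,p_i\,2^{-s(i'-i)}\qquad(i'\ge i). \tag{10}$$

This is clear if $p_i=0$. Otherwise (8) and $\Lambda\ge e^4B$ give $2^{-a_i}\le e^{-1-\Gamma s^2}$. Therefore $a_i\ge1$ and $id\ge a_id\ge\Gamma s^2$.

A late gate numbered above $i$ is placed after every gate numbered at most $i$. Since $a_i\ge1$, all such late gates are entirely masked. By (6), $a_{i'}-a_i\ge s(i'-i)-1$. Combining this with (8) proves (10).

We now split $m_{v+u}(z)$ according to $U$. If $U<i$, then $r<v+2\log n$, and

$$e^{\min(r-v-u,0)}\le n^2e^{-u}e^{\min(r-v,0)}.$$

If $U\ge i$, then

$$e^{\min(r-v-u,0)}\le e^{s(r-v-u)}\le2n^2e^{-su}2^{s(U-i)}.$$

Taking expectations and using (10) for at most $n$ values of $U$ gives

$$m_{v+u}(z)\le(n^2+4e^5n^3B)\,e^{-su}m_v(z).$$

The prefactor is $O(n^7)$, which is at most $\Lambda$ for large $K$. This proves (A2).

### C.3 Query Bound

Consider an algorithm making at most $N$ queries, and draw the marks independently, without conditioning on balance. Give the algorithm all late-gate marks for free.

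On query $x$, inspect its early gates in increasing order, revealing their marks until the first failure. This information determines $r(x)$. Call the query *successful* if all $E$ early gates pass.

Early gates appear in decreasing order along the sequence, so the inspection moves from longer prefixes to shorter ones. Until the first success, every revealed pass mark therefore lies below a revealed fail mark in the prefix tree.

There are now two cases for a new query. If it extends a prefix with a revealed fail mark, it cannot succeed. Otherwise none of its $E$ early marks has been revealed, and it succeeds with conditional probability exactly $2^{-E}$. Treating the output as one additional query gives

$$\Pr(U(\text{output})=n)\le(N+1)2^{-E}.$$

If the algorithm has error at most $1/4$ for all balanced marks, (9) makes the left side at least $3/4-o(1)\ge1/2$. By (7), $N+1\ge e^{T(K)-4}/2\ge e^{T(K)}/110$. This proves (a).

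For (b), (8) gives $P(U=n)\le e^22^{-n}\le e^{6-K}$. By (9), at least one of the $N$ samples must have $U=n$ with probability at least $1/2$. □

## D Beam Search with Scheduled Selection

This appendix proves Theorem 3. Write $a=k/L$ for the clean fraction after round $k$.

### D.1 Upper Bounds

We use the following result of Golowich et al. (2026, Section 3.1.1). Suppose $H(z')\le C_{\rm act}H(z)$ along every transition of an $L$-step chain. Let $\widehat V$ be positive potentials equal to $e^r$ at terminal states. Let $\pi_k$ and $\widehat\pi_k$ be the law of $Z_k$ reweighted by $H$ and by $\widehat V$, respectively. For every $M\ge1$, sequential Monte Carlo with $N$ particles has total-variation error at most

$$L\sqrt{MC_{\rm act}/N}+\sum_{k=1}^{L-1}\pi_k\big(\pi_k/\widehat\pi_k\ge M\big).$$

Here $C_{\rm act}=e^\beta$. Take $\widehat V=e^{\lambda u}$ in round $k<L$, where $u(z)=\lfloor\mathbb E[r\mid z]\rfloor$ and $\lambda=\lambda(a)\in[0,1]$. Jensen's inequality and the bounded-differences inequality give

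$$u\le\log H\le u+1+\Gamma(1-a).$$

It follows that $\mathbb Ee^{\lambda u(Z_k)}\le H(z_0)^\lambda$, and

$$\frac{\pi_k(z)}{\widehat\pi_k(z)}\le\Big(\frac{H(z)}{H(z_0)}\Big)^{1-\lambda}e^{\lambda(1+\Gamma(1-a))}.$$

Under the tilted process, condition on the past and on the next revealed position. The increment of $\log H$ has range at most $\beta$. Its mean is a KL divergence, which is at most $\beta^2/8$ by (4). By Azuma–Hoeffding, $\log(H(Z_k)/H(z_0))\le\Gamma a+L^{2/3}$ except with probability $e^{-2L^{1/3}/\beta^2}$.

The required number of candidates is therefore at most

$$\exp\Big(\Gamma\max_a\big[(1-\lambda(a))a+\lambda(a)(1-a)\big]+o(L)\Big).$$

The choice $\lambda\equiv0$ ignores intermediate scores and proves the upper bound in (a). The choice $\lambda(a)=a$ proves the upper bound in (b).

For (c), one oracle call lets us shift $r$ into $[0,2\beta L]$. Proposition 1(ii) and Theorem 1 then give cost $\exp(\Gamma/3+o(L))$.

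### D.2 Lower Bounds

Let $\widetilde P$ tilt each position by $e^{\beta\mathbf 1\{x_i\in\{C,G\}\}}$. Let $\ell(z)$ be the log-likelihood ratio of the revealed nucleotides under $\widetilde P$ and $P$. Its mean per position is $\kappa$ under $\widetilde P$ and $-\kappa'$ under $P$, where

$$\kappa=\tfrac\beta2\tanh\tfrac\beta2-\log\cosh\tfrac\beta2,\qquad \kappa'=\log\cosh\tfrac\beta2.$$

Both equal $(1-O(\beta^2))\beta^2/8$, and $\kappa\le\beta^2/8$. Under the prior, $\Pr(\ell(Z_k)\ge y)\le e^{-y}$.

**A common argument.** Suppose $0\le r\le\max(0,\ell)$, and $r\ge\ell$ with $\widetilde P$-probability $1-o(1)$. Then $H(z_0)\le2$, and $\pi\ge\widetilde P/2$ on that event. For $k=\Theta(L)$, the tilted lineage therefore satisfies

$$\ell(Z_k)\ge k\kappa-L^{2/3} \tag{11}$$

with probability at least $1/2-o(1)$.

Suppose also that in every round up to $k$, a prior candidate has nonzero score with probability at most $p$. Compare the search with a run that receives zero scores through round $k$. In the latter run, all decisions are independent of the nucleotides, so each candidate has the prior law. With at most $N$ candidates, the two runs differ by round $k$ with probability at most $Np$.

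The returned lineage thus satisfies (11) with probability at most $N(p+e^{-k\kappa+L^{2/3}})$. Accuracy $1/4$ requires

$$N\ge e^{-o(L)}\min\{p^{-1},e^{k\kappa}\}. \tag{12}$$

**MAP lookahead.** Let $n_A(x)$ count the letter $A$, and take

$$r=\max\Big\{0,\ \min\big\{\ell,\ \beta\big(\tfrac{(1+\beta)L}{4}-n_A\big)\big\}\Big\}.$$

One substitution changes $r$ by at most $\beta$. With $\widetilde P$-probability $1-o(1)$, we have $n_A\le L/4+o(L)$ and $\ell=\kappa L+o(L)$. On that event, $r=\ell$.

Through round $k=\lfloor(1-\beta)L\rfloor$, the MAP completion of a prior candidate has expected $A$-count at least $L/4+3\beta L/4$. A nonzero score requires a downward deviation of at least $\beta L/2$. Hoeffding's inequality gives $p\le e^{-\beta^2L/2}$. Now (12) yields $N\ge e^{(1-\beta)\kappa L-o(L)}$, proving (a).

**Continuation values.** Take $r=\max(0,\ell)$ and $k=\lfloor L/2\rfloor$. At any round up to $k$, suppose $\ell(z)\le\kappa'L/2-L^{2/3}$. The remaining positions contribute mean at most $-\kappa'L/2$. Hoeffding's inequality gives

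$$\mathbb E[r\mid z]\le\beta L\,e^{-2L^{1/3}/\beta^2}<1$$

for large $L$, so the score is zero. Hence $p\le e^{-\kappa'L/2+L^{2/3}}$. Now (12) yields $N\ge e^{\min(\kappa,\kappa')L/2-o(L)}$, proving (b).

**Unrestricted algorithms.** Replace $\{C,G\}$ at each position by an independent uniformly random pair of letters, and take $r=\max(0,\ell)$. For every fixed sequence $x$, the probability over these pairs that $\ell(x)>0$ is at most

$$\mathbb Ee^{\ell(x)/2}=e^{-\chi L},\qquad \chi=\tfrac12\log\cosh\tfrac\beta2-\log\cosh\tfrac\beta4=\tfrac{\beta^2}{32}-O(\beta^4).$$

Compare the algorithm with its run on the zero reward. With $N$ queries, its output has $\ell>0$ with probability at most $(N+1)e^{-\chi L}$. For every choice of pairs, $\pi(\ell>0)\ge1/2-o(1)$. Accuracy $1/4$ therefore requires $N\ge e^{\chi L-o(L)}$, proving (c). □
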